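\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathcal{G}_\beta}
\newcommand{\NL}{\mathcal{N}_L}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BK}{\mathrm{BK}}
\newcommand{\ppi}{\pi_{\mathrm{P}}}
\newcommand{\cpi}{\pi_{\mathrm{CHK}}}

\title{Normal Bandits of Unknown Means and Autocovariances:\\
\small The Optimal Regret Constant, Adaptive Probing, and a Sharp Threshold on Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controller who in each round samples one of $N\ge2$ populations, where population $i$ is a Gaussian time series that evolves whether or not it is observed. Its mean is unknown, and so is its entire covariance function, which may be stationary or periodic. The aim is to minimize the pseudo-regret over $n$ rounds. We construct a policy whose coefficient of $\ln n$ is given by a game between a sequential sampling rule and a normal alternative. We prove that this coefficient is optimal whenever the covariances are summable, or stationary and convex. For stationary populations it never exceeds the Burnetas--Katehakis constant for independent samples. It equals that constant for convex covariances, including those with long memory. It is strictly smaller as soon as a sub-optimal population has one negative autocorrelation; for large gaps, this gain requires sampling times that react to the values observed. Finally, a class of covariances with convex envelope $\beta$ admits logarithmic regret if and only if Berman's condition $\beta(h)\ln h\to0$ holds.
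\end{abstract}

\section{Introduction and Summary}

Consider a controller who in each round $t=1,2,\ldots$ samples one of $N\ge2$ populations, or bandits. Bandit $i$ is a Gaussian sequence $\{X^i_t\}_{t\in\mathbb Z}$ with law $P_i$, constant mean $\mu_i$ and covariance function $\Gamma_i(s,t)$. Different bandits are independent. The index $t$ is calendar time: sampling bandit $i$ in round $t$ reveals $X^i_t$ and nothing else. We write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

No parametric form is assumed for the covariances. Fix a positive convex sequence $\beta(0),\beta(1),\ldots$ decreasing to $0$. Let $\G$ be the class of Gaussian laws with constant mean whose covariance satisfies, for some integer $p\ge1$ and some $f,C\in(0,\infty)$,
\begin{equation}\label{eq:model}
\Gamma(s+p,t+p)=\Gamma(s,t),\qquad \Gamma\succeq f\,\Id,\qquad |\Gamma(s,t)|\le C\beta(|s-t|).
\end{equation}
Here $\succeq$ is the order of quadratic forms. The case $p=1$ is stationarity, and $p>1$ allows seasonal variances and correlations. The controller knows only that each $P_i$ lies in $\G$; she does not know $p$, $f$ or $C$. The single choice $\beta(h)=\ln^{-2}(h+2)$ covers all invertible stationary ARMA processes and their long-memory fractional versions. We say that a law has \emph{short memory} if $\sum_h\sup_t|\Gamma(t,t+h)|<\infty$.

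For a non-anticipatory, possibly randomized policy $\pi$, let $T^i_\pi(n)$ count the samples from bandit $i$ in the first $n$ rounds. The pseudo-regret, from now on simply the regret, is
\[
R_\pi(n)=\sum_{i=1}^N\Delta_i\,\E\big[T^i_\pi(n)\big].
\]
As in \cite{BK,CHK}, $\pi$ is \emph{uniformly fast convergent} (UFC) if $R_\pi(n)=o(n^\alpha)$ for every $\alpha>0$ and all $P_1,\ldots,P_N\in\G$.

When the samples are independent with unknown variances $\sigma_i^2$, the best coefficient of $\ln n$ is
\begin{equation}\label{eq:bk}
\M_\BK=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\K_{\BK,i}},\qquad \K_{\BK,i}=\frac12\ln\Big(1+\frac{\Delta_i^2}{\sigma_i^2}\Big).
\end{equation}
The lower bound is due to Burnetas and Katehakis \cite{BK}, extending Lai and Robbins \cite{LR}. It is attained by a form of Thompson sampling \cite{HT}, and by the policy $\cpi$ of Cowan, Honda and Katehakis \cite{CHK}. That policy samples every bandit three times. After $t$ rounds it then maximizes $\bar X+S\sqrt{t^{2/(k-2)}-1}$, where $k$, $\bar X$ and $S^2$ are a bandit's sample size, sample mean and biased sample variance.

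These results remove the need to know the size of the noise, but they still assume that it has no memory. The assumption matters: under long memory, $\cpi$ can have regret $n^{1-o(1)}$ (Proposition~\ref{prop:chk} in the Appendix). We therefore ask what replaces \eqref{eq:bk} when the whole law of the noise is unknown. The new feature is that the controller must decide \emph{when} to sample an inferior bandit, as well as how often.

A \emph{probe} of length $L$ is a rule that passes through the times $1,\ldots,L$ and decides at each whether to observe a given sequence. It may use an independent random seed and the values it has already seen. Let $A$ be the random set of times observed. For laws $P,Q$, with marginal densities $p_a,q_a$ on a set of times $a$, and a probe $e$ with $\E_P|A|>0$, put
\[
D_e(P,Q)=\E_P\Big[\ln\frac{p_A(X_A)}{q_A(X_A)}\Big],\qquad I_e(P,Q)=\frac{D_e(P,Q)}{\E_P|A|}.
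\]
Given the seed, the event $\{A=a\}$ is determined by $X_a$. Hence $p_A/q_A$ is the likelihood ratio of the probe's record, and $D_e\ge0$ is the Kullback--Leibler divergence of that record. Let $\NL$ be the set of normal laws $N(u\one,\Sigma)$ on $\mathbb R^L$, with $u\in\mathbb R$ and $\Sigma$ any positive definite matrix; we call $u$ the mean. A law in $\G$ is identified with its restriction to $1,\ldots,L$ where needed. Define
\begin{equation}\label{eq:K}
\K(P,\mu^*)=\sup_{L}\ \sup_{e\text{ of length }L}\ \inf_{Q\in\NL:\ u\ge\mu^*}I_e(P,Q),
\qquad
\M=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\K(P_i,\mu^*)}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that $\M$ takes the place of $\M_\BK$, provided that
\begin{equation}\label{eq:berman}
\beta(h)\ln h\to0 .
\end{equation}
This is Berman's condition from the extreme value theory of Gaussian sequences \cite{Berman}. When it fails, no UFC policy exists.

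The policy is assembled from tests. A \emph{test} has a threshold $c$, an integer weight $\omega\ge1$, and a rule that probes $r$ windows of length $L$ and then rejects or does not reject. It must reject with probability at most $e^{-\omega}$ whenever the windows are i.i.d.\ with a law in $\NL$ of mean at least $c$. One run of a test has \emph{gain} and \emph{charge}
\[
G=\omega\,\one\{\text{reject}\}-1,\qquad H=1+\text{number of observations}.
\]
Its \emph{efficiency} at $P$ is $\bar\E G/\bar\E H$, where $\bar\E$ refers to i.i.d.\ windows of law $P$. Proposition~\ref{prop:tests} below supplies a fixed sequence of tests. Let $\mathcal T_m$ consist of those among the first $m$ that satisfy $\max(\omega,1+rL)\le m$.

Assume \eqref{eq:berman}. Stage $j$ consists of the rounds in $(n_{j-1},n_j]$, where $n_j=\lceil e^{j^2}\rceil$. Put $\psi(j)=\sup_{h\ge e^j}\beta(h)\ln h$, and for large $j$ let $m_j$ be the largest integer $m$ with
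\begin{equation}\label{eq:m}
m!\le j,\qquad \psi(j)\le e^{-3m}.
\end{equation}
Then $m_j$ increases to infinity, and eventually $m_j\le\ln j$.

In stage $j$, with $m=m_j$, a fixed timetable reserves windows for the following, in this order:
\begin{itemize}
\item $\lceil\sqrt j\,\rceil$ \emph{pilot runs} of each test in $\mathcal T_m$ on each bandit;
\item $mj$ \emph{main runs} of each test in $\mathcal T_m$ on each bandit;
\item $j^3$ \emph{audit} windows, of length one, for each bandit.
\end{itemize}
Every window starts just after a multiple of $m!$, and at least $e^{j^2/2}$ rounds after the preceding window ends. There are $O(j^3)$ windows, so they fit into the stage for all $j\ge j_0$, where $j_0$ depends only on $N$ and $\beta$. Every run has its own independent seed.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\ppi$ (PROBE-NORMAL).} Before stage $j_0$, sample bandit 1. Start with leader $\ell_{j_0-1}=1$ and benchmark $\hat\mu_{j_0-1}=-\infty$. In stage $j\ge j_0$, with $m=m_j$:
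\begin{itemize}
\item[i)] Carry out all pilot runs. For each bandit select, among the tests with $c\le\hat\mu_{j-1}-2j^{-1/2}$ (if any), one with the largest ratio of total pilot gain to total pilot charge.
\item[ii)] For each bandit, carry out main runs of its selected test until their total gain reaches $2j(1+2/m)$ or they are used up. If this gain is reached, the bandit receives the threshold $c$ as its \emph{certificate} for stage $j$.
\item[iii)] A bandit is \emph{excused} if, for every stage in $(j/m,j]$, it holds a certificate that is at most $\hat\mu_{j-1}$. Sample $\ell_{j-1}$ and all bandits not excused in their audit windows. Among them, let $\ell_j$ have the largest audit average, and let $\hat\mu_j$ be that average.
\item[iv)] In all other rounds of the stage, sample $\ell_{j-1}$.
\end{itemize}
\end{tcolorbox}

\noindent\textbf{Remark 1.}
1) The policy $\ppi$ is built to identify the constant. We give no useful finite horizon bound for it.

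2) With dependent samples, $R_\pi$ measures the use of bandits that are inferior in the long run. It is the true loss when the noise is measurement error. A controller who is paid the noise itself could also profit from forecasting it, which is a different problem; see \cite{GK,ZBC}.

\medskip
Exact constants for dependent samples are known in parametric Markov models \cite{AVW,GL}. For bandits that evolve in calendar time, regret bounds were obtained for Markov chains in \cite{TL}, and for bounded mixing sequences in \cite{AR,GK,ZBC}. Those logarithmic bounds use prior knowledge of the speed of mixing and do not identify the optimal constant. For slow mixing, the bound in \cite{ZBC} contains a higher power of $\ln n$. Fan and Glynn \cite{FG} showed that policies optimized for independent samples can fail under serial dependence. Ramdas \cite{Ramdas} recently characterized the models with independent samples in which the bound of \cite{BK} is attainable. To our knowledge, the optimal constant for an unknown covariance function has not been found before.

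The max--min form of \eqref{eq:K} goes back to Chernoff \cite{Chernoff} and to Graves and Lai \cite{GL}. Two devices in $\ppi$ appear, for independent samples, in \cite{Ramdas}: accumulating evidence by repeating a countable list of finite tests, and comparing the surviving bandits on polylogarithmically many samples. The main new step is the lower bound, which turns an arbitrary policy into a probe of bounded length.

Section~2 proves the upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) and the optimality theorem (Theorem~\ref{thm:main}). Section~3 evaluates $\K$ and compares it with $\K_\BK$. Auxiliary proofs are in the Appendix.

\section{The Optimality Theorem and the Matching Bounds}

Both bounds use the following facts about probes. For a finite set of times $a$, write $J_a=\one^\top\Gamma_a^{-1}\one$, where $\Gamma_a$ is the covariance matrix on $a$.

\begin{proposition}\label{prop:probe}
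Let $P=N(\mu\one,\Gamma)\in\NL$, and consider probes of length $L$.
\begin{itemize}
\item[a)] Every finite convex combination of functions $I_e(P,\cdot)$ equals $I_{e'}(P,\cdot)$ for some probe $e'$.
\item[b)] If $e$ observes a fixed set $a$, the minimum of $D_e(P,Q)$ over $Q\in\NL$ of mean $\mu+d$ is $\frac12\ln(1+d^2J_a)$. It is attained at the covariance $\Gamma+d^2\one\one^\top$.
\item[c)] Let $Q,Q'$ be normal laws with the same covariance $\Sigma\succeq\eta\,\Id$, $\eta>0$, whose mean vectors (not necessarily constant) differ by $s$. Then
\[
\sqrt{D_e(P,Q')}\le\sqrt{D_e(P,Q)}+\Big(\frac1{2\eta}\,\E_P\sum_{t\in A}s_t^2\Big)^{1/2}.
\]
\item[d)] For $Q^0\in\NL$ and $\delta>0$ there is an open neighborhood $V$ of $Q^0$ such that every probe satisfies $\E_P\sup_{Q\in V}|\ln(q_A/q^0_A)|\le\delta\,\E_P|A|$.
\item[e)] Let fully observed windows have empirical mean vector $\bar x$ and covariance $\hat S$. The average of $\ln(p/q)$ over them tends to infinity as $Q$ leaves the compact subsets of $\NL$. This holds uniformly over any compact set of pairs $(\bar x,\hat S)$ with $\hat S$ positive definite. Likewise $D_e(P,Q)\to\infty$ for the probe that observes everything.
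\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:tests}
There is a sequence of tests with the following property. For every $P\in\G$, every $\mu^*$ above the mean of $P$, and every $0<K'<\K(P,\mu^*)$, some test in the sequence has threshold $c<\mu^*$ and efficiency greater than $K'$ at $P$.
\end{proposition}

Both propositions are proved in the Appendix. Note that $0<\K(P,\mu^*)<\infty$, by Theorem~\ref{thm:sandwich} below.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:berman}. For all $P_1,\ldots,P_N\in\G$ and every $i$ with $\Delta_i>0$,
\[
\limsup_{n\to\infty}\frac{\E[T^i_{\ppi}(n)]}{\ln n}\le\frac1{\K(P_i,\mu^*)} .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\pi$ be UFC and $P_1,\ldots,P_N\in\G$. If $\Delta_i>0$ and $P_i$ has short memory, then
\[
\liminf_{n\to\infty}\frac{\E[T^i_\pi(n)]}{\ln n}\ge\frac1{\K(P_i,\mu^*)} .
\]
\end{theorem}

We first draw the conclusion from these two bounds, and then prove them. We use the Bretagnolle--Huber inequality \cite{BH}: if two laws have Kullback--Leibler divergence $D$, then $P(E)+Q(E^c)\ge\frac12e^{-D}$ for every event $E$. A stationary covariance is called \emph{convex} if $h\mapsto\Gamma(0,h)$ is convex on $h\ge0$.

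\begin{theorem}\label{thm:main}
i) If $\beta(h)\ln h\to0$, then $\ppi$ is UFC, with $\limsup R_{\ppi}(n)/\ln n\le\M$ at every instance. Suppose further that each sub-optimal bandit has short memory or a convex stationary covariance. Then, for every UFC policy $\pi$,
\[
\lim_{n\to\infty}\frac{R_{\ppi}(n)}{\ln n}=\M\le\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}.
\]
ii) If $\beta(h)\ln h\not\to0$, then for every policy $\pi$ and every $\alpha<1$ there are stationary bandits in $\G$ with $\limsup R_\pi(n)/n^\alpha=\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part i) follows by summing Theorems~\ref{thm:upper} and~\ref{thm:lower} over the bandits. For convex covariances the lower bound comes instead from Theorems~\ref{thm:sandwich} and~\ref{thm:compare}~a).

For ii), choose $\gamma>0$ with $\beta(n)\ln n\ge\gamma$ infinitely often. Give all bandits the convex covariance $\beta(|s-t|)+\one\{s=t\}$, which satisfies \eqref{eq:model} by Proposition~\ref{prop:convex} in the Appendix. Let $\mu_1=\pm\Delta$ and let the other means be $0$. By the same proposition, the two laws of $(X^1_1,\ldots,X^1_n)$ have divergence $2\Delta^2J_{\{1,\ldots,n\}}\le2\Delta^2/\beta(n)$. Apply the Bretagnolle--Huber inequality to $\{T^1_\pi(n)<n/2\}$. For infinitely many $n$, the two regrets sum to at least $\frac\Delta4n^{1-2\Delta^2/\gamma}$. It remains to take $\Delta$ small.
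\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the instance. All statements below are for sufficiently large $j$, and $m=m_j$. The timetable is deterministic, so every reserved run and every audit average is a well-defined random variable, whether or not the policy carries it out.

\emph{Step 1: recent runs are nearly independent.} Fix a bandit and any family of runs reserved for it in the stages of $(j/m,j]$. If $F_\nu\in[0,M]$ is a function of run $\nu$, we claim that
\begin{equation}\label{eq:decouple}
\E\prod_\nu F_\nu\le\prod_\nu\big(\bar\E F_\nu+Me^{-2m}\big).
\end{equation}
The period divides $m_l!$ for each of these stages $l$, so each window has the law used in $\bar\E$. There are at most $2m^2j^2$ runs, each with at most $m$ coordinates. Distinct windows are at least $e^{j^2/(2m^2)}\ge e^j$ rounds apart. The covariances between them are therefore at most $2Cm^2\psi(j)/j^2$ in absolute value.

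Let $\Sigma$ be the joint covariance matrix of all these coordinates, and let $\Lambda$ be its block diagonal part, with one block per window. Bounding the norm of $\Sigma-\Lambda$ by its largest absolute row sum, and using $\Lambda\succeq f\,\Id$ and \eqref{eq:m}, we get
\[
(1-\eta)\Lambda\preceq\Sigma\preceq(1+\eta)\Lambda,\qquad\eta=4Cm^5e^{-3m}/f .
\]
Write $\varphi_\Sigma$ for the centered normal density, and put $\lambda=(1+\eta)/(1-\eta)$. Comparing determinants and exponents gives
\[
\varphi_\Sigma\le\prod_\nu\lambda^{k_\nu/2}\varphi_{(1+\eta)\Lambda_\nu},
\]
where run $\nu$ has dimension $k_\nu\le m$ and $\Lambda_\nu$ is its part of $\Lambda$. The $\nu$-th factor dominates $\varphi_{\Lambda_\nu}$ pointwise, and its total mass is $\lambda^{k_\nu/2}\le1+e^{-2m}$. Integrating, also over the seeds, proves \eqref{eq:decouple}.

Now take $k$ runs of one test, and let $Z$ be $G$ or $H$, so that $|Z|\le m$. Apply \eqref{eq:decouple} to $F=\exp(\pm m^{-4}(Z-\bar\E Z))$. Here $F\le e$, and $\bar\E F\le\exp(m^{-6}/2)$ by Hoeffding's lemma. Markov's inequality yields
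\begin{equation}\label{eq:conc}
\Prob\Big(\Big|\frac1k\sum_\nu Z_\nu-\bar\E Z\Big|>m^{-2}\Big)\le2e^{-k/(3m^6)} .
\end{equation}

\emph{Step 2: the leader is optimal.} The stage $j$ audit average of bandit $i$ is normal with mean $\mu_i$. Its variance is at most $C\beta(0)j^{-3}+2C\psi(j)j^{-2}=o(j^{-2})$. Let $x$ be one third of the smallest positive gap. The audit error exceeds $x$ with probability at most $e^{-3j^2}$. It exceeds $(j+1)^{-1/2}$ with probability at most $e^{-j}$.

Fix an optimal bandit $i^*$. Suppose that all audit errors in stages $j-1$ and $j$ are at most $x$, but $\ell_j$ is sub-optimal. Then no optimal bandit was audited in stage $j$. Thus $\ell_{j-1}$ is sub-optimal, $\hat\mu_{j-1}<\mu^*$, and $i^*$ was excused. In every stage $l\in(j/m,j]$, therefore, an initial segment of the main runs of some test with $c<\mu^*$ gained at least $2l(1+2/m)$ on $i^*$. These gains sum to at least
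\[
j^2(1-m^{-2})(1+2/m)\ge j^2(1+1/m).
\]
There are at most $(m^2j)^j$ ways to choose the tests and the segments. Each run involved has $\bar\E e^G\le2/e$ and $e^G\le m'$ with $m'=e^m$. Since $2/e+e^{-m}\le1$, \eqref{eq:decouple} gives $\E\prod_\nu e^{G_\nu}\le1$ for each choice. Markov's inequality and a union bound, with $m\le\ln j$, give
\begin{equation}\label{eq:leader}
\Prob(\ell_j\text{ is sub-optimal})\le2Ne^{-3(j-1)^2}+(m^2j)^je^{-j^2(1+1/m)}\le\frac{e^{-j}}{n_{j+1}} .
\end{equation}

\emph{Step 3: the cost of a certificate.} Let $\Delta_i>0$ and $0<K'<\K(P_i,\mu^*)$. Let $\tau$ be the test given by Proposition~\ref{prop:tests}. Call stage $j$ \emph{good} if both of the following hold:
\begin{itemize}
\item $|\hat\mu_{j-1}-\mu^*|\le j^{-1/2}$;
\item for every test in $\mathcal T_m$, the averages of $G$ and $H$ on bandit $i$ are within $m^{-2}$ of $\bar\E G$ and $\bar\E H$, both over the pilot runs and over the first $k$ main runs, for all $\sqrt j\le k\le mj$.
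\end{itemize}
By \eqref{eq:conc} and Step 2, stage $j$ is good with probability at least $1-e^{-j^{1/3}}$.

In a good stage, $\tau$ is eligible in part i) of the policy. Since $H\ge1$ and $|G|\le m$, every pilot ratio is within $2/m$ of the corresponding efficiency. The selected test therefore has efficiency at least $K'$, so its means $g=\bar\E G$ and $h=\bar\E H$ satisfy $m\ge g\ge K'h\ge K'$. The number
\[
k=\Big\lceil\frac{2j(1+2/m)}{g-m^{-2}}\Big\rceil
\]
lies between $\sqrt j$ and $mj$. Hence a certificate is issued within $k$ main runs. They use at most $k(h+m^{-2})\le(1+o(1))\,2j/K'$ samples, with a deterministic $o(1)$. The certificate is at most $\hat\mu_{j-1}-2j^{-1/2}\le\mu^*-j^{-1/2}$.

\emph{Step 4: summation.} Suppose that all stages $l\in(j/m,j]$ are good. Their certificates are at most $\mu^*-l^{-1/2}\le\mu^*-j^{-1/2}\le\hat\mu_{j-1}$, so bandit $i$ is excused. This event fails with probability $o(j^{-3})$, and the main runs and the audit never use more than $m^2j+j^3$ samples. The pilot runs use at most $m^2\lceil\sqrt j\,\rceil=o(j)$ samples. By \eqref{eq:leader}, the event $\{\ell_{j-1}=i\}$ contributes at most $e^{-(j-1)}$ expected samples.

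Thus stage $j$ contributes at most $(1+o(1))\,2j/K'$ expected samples of bandit $i$. If $n_{J-1}<n\le n_J$, then $\sum_{j\le J}2j\sim J^2\sim\ln n$. Letting $K'\uparrow\K(P_i,\mu^*)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $P=P_i$, $\Gamma=\Gamma_i$ and $T=T^i_\pi(n)$, and translate all means so that $\mu_i=0$. From the viewpoint of bandit $i$, the first $n$ rounds of $\pi$ form a probe $\pi_n$. Its seed consists of the other bandits and the randomization of $\pi$.

Let $P'\in\G$ have mean above $\mu^*$. By the UFC property and Markov's inequality, $P(T\ge n/2)+P'(T<n/2)\le n^{-1+o(1)}$. The Bretagnolle--Huber inequality then gives
\begin{equation}\label{eq:info}
D_{\pi_n}(P,P')\ge(1-o(1))\ln n .
\end{equation}
This does not yet bound $\K$. The length of $\pi_n$ grows, the estimate is not uniform in $P'$, and the infimum in \eqref{eq:K} includes covariances that do not decay at all. We will extract from $\pi_n$ a probe of fixed length.

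Suppose, for a contradiction, that $\E T\le(\ln n)/K_1$ along a subsequence, where $K_1>\K(P,\mu^*)$. Choose in turn $0<\theta<\min(\frac12,\sqrt{K_1})$, $d_0\ge\Delta_i$ and $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:constants}
(1-2\theta)\big(\sqrt{K_1}-\theta\big)^2>\K(P,\mu^*),\quad
\frac\theta2\ln\Big(1+\frac{d_0^2}{\Gamma(1,1)}\Big)\ge K_1,\quad
(1+d_0)\sqrt{\frac\epsilon f}\le\frac\theta2 .
\end{equation}
By short memory, there is a multiple $w$ of the period with
\begin{equation}\label{eq:w}
\sum_{h\in\mathbb Z}\sup_t|\Gamma(t,t+h)|\,\min(1,2|h|/w)\le\epsilon f .
\end{equation}
Put $L=\lceil2/\epsilon^2\rceil w$.

For an offset $z\in\{0,w,\ldots,L-w\}$, call $t$ an \emph{edge time} if its distance from $z+L\mathbb Z$ is less than $w$. Each $t$ is an edge time for at most two offsets. For some offset, therefore, the expected number of samples of bandit $i$ at edge times is at most $\epsilon^2\E T$. Pass to a subsequence on which this offset is constant. Block $b$ is the interval $(z+bL,z+(b+1)L]$. On every block, $P$ has the same law as on $1,\ldots,L$.

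\emph{Step 1: building $P$ from independent blocks.} Let $\phi(t)=\min\{1,\operatorname{dist}(t,z+L\mathbb Z)/w\}$. Let $\phi_b$ equal $\phi$ on block $b$ and $0$ elsewhere, and let $\phi_\infty=\sqrt{1-\phi^2}$. Then $\sum_\alpha\phi_\alpha^2=1$, with $\alpha$ ranging over $\mathbb Z\cup\{\infty\}$. Regard these functions as diagonal matrices. As in the IMS localization formula \cite{CFKS},
\[
\Big(\Gamma-\sum_\alpha\phi_\alpha\Gamma\phi_\alpha\Big)(s,t)=\Gamma(s,t)\cdot\frac12\sum_\alpha\big(\phi_\alpha(s)-\phi_\alpha(t)\big)^2 .
\]
The last factor is at most $1$. It is also at most $2|s-t|/w$, because at most two blocks contribute to the sum, each at most $|s-t|/w$, and $\phi_\infty$ contributes at most $|\phi^2(s)-\phi^2(t)|\le2|s-t|/w$. By \eqref{eq:w}, the displayed matrix has norm at most $\epsilon f$. Dropping the nonnegative term $\phi_\infty\Gamma\phi_\infty$ gives $\sum_b\phi_b\Gamma\phi_b\preceq(1+\epsilon)\Gamma$, and so
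\[
\Gamma_W:=\Gamma-(1-\epsilon)^2\sum_b\phi_b\Gamma\phi_b\ \succeq\ \epsilon\Gamma\ \succeq\ \epsilon f\,\Id .
\]
Consequently bandit $i$ can be realized as
\begin{equation}\label{eq:split}
X_t=(1-\epsilon)\phi(t)Y_t+W_t .
\end{equation}
Here the blocks of $Y$ are i.i.d., each with the law of $P$ on $1,\ldots,L$, and $W$ is an independent centered Gaussian sequence with covariance $\Gamma_W$.

In this realization, $\pi_n$ acts on each block of $Y$ as a probe. The seed consists of $W$, the earlier blocks and the seed of $\pi_n$, all with their true laws. Let $e_n$ be the probe of length $L$ that picks uniformly one of the blocks meeting $\{1,\ldots,n\}$ and acts as $\pi_n$ does there.

\emph{Step 2: alternatives.} Let $Q\in\NL$ have mean $d\in[\Delta_i,d_0]$. Let $\tilde P$ be the law of \eqref{eq:split} when the blocks of $Y$ are i.i.d.\ with law $Q$. Enlarge the record of $\pi_n$ by $W$ and the sampled values of $Y$. This can only increase the divergence, and the log likelihood ratio of the enlarged record is a sum over blocks. Hence
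\begin{equation}\label{eq:dp}
D_{\pi_n}(P,\tilde P)\le I_{e_n}(P,Q)\,\E T .
\end{equation}

The mean of $\tilde P$ is not constant. Add $s_t=d+\epsilon-d(1-\epsilon)\phi(t)$ to $X_t$, and call the resulting law $P'$. Its mean is $d+\epsilon>\mu^*$. Its covariance has period $L$, dominates $\epsilon f\,\Id$, and agrees with $\Gamma$ at lags of $L$ or more. So $P'\in\G$, and \eqref{eq:info} applies.

We have $|s_t|\le1+d_0$ at edge times and $|s_t|\le\epsilon(1+d_0)$ at all other times. Thus $\E\sum_{t\in A}s_t^2\le2\epsilon^2(1+d_0)^2\,\E T$. Proposition~\ref{prop:probe}~c) with $\eta=\epsilon f$, together with \eqref{eq:constants} and \eqref{eq:dp}, gives
\[
\sqrt{D_{\pi_n}(P,P')}\le\Big(\sqrt{I_{e_n}(P,Q)}+\frac\theta2\Big)\sqrt{\E T}.
\]
Along our subsequence, therefore,
\begin{equation}\label{eq:pointwise}
\liminf_n I_{e_n}(P,Q)\ge\big(\sqrt{K_1}-\theta/2\big)^2 .
\end{equation}

\emph{Step 3: uniformity.} Let $e'$ observe only time $1$, and let $e''$ observe all $L$ times. By Proposition~\ref{prop:probe}~b) and \eqref{eq:constants}, $\theta I_{e'}\ge K_1$ at every $Q$ of mean above $d_0$. By part e), $\theta I_{e''}\ge K_1$ outside some compact set $\mathcal C\subset\NL$. By part d), the functions $I_{e_n}(P,\cdot)$ are equicontinuous. So \eqref{eq:pointwise} provides an $n$ for which $I_{e_n}\ge(\sqrt{K_1}-\theta)^2$ at all $Q\in\mathcal C$ with mean in $[\Delta_i,d_0]$.

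By part a), $(1-2\theta)I_{e_n}+\theta I_{e'}+\theta I_{e''}$ is the function $I_e$ of a single probe $e$. It is at least $(1-2\theta)(\sqrt{K_1}-\theta)^2>\K(P,\mu^*)$ at every $Q\in\NL$ of mean at least $\mu^*$. This contradicts \eqref{eq:K}.
\end{proof}

\noindent\textbf{Remark 2.} The alternatives $P'$ above have short memory. Thus, under \eqref{eq:berman}, the problem restricted to the short memory laws in $\G$ is solved at every instance. Also, Theorem~\ref{thm:upper} never uses independence between different bandits, since each of its probability estimates concerns a single bandit.

\section{A Comparison of $\K$ and the Burnetas--Katehakis Constant}

The constant \eqref{eq:K} lies between two expressions of the same shape as \eqref{eq:bk}. For $P\in\G$ with mean $\mu$, put $\Delta=\mu^*-\mu>0$ and
\[
\J=\sup_a\frac{J_a}{|a|}\le\frac1f ,
\]
the supremum being over nonempty finite sets of times. This is the largest Fisher information about the mean available per sample.

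\begin{theorem}\label{thm:sandwich}
For every $P\in\G$,
\begin{equation}\label{eq:sandwich}
\sup_a\frac{\ln(1+\Delta^2J_a)}{2|a|}\ \le\ \K(P,\mu^*)\ \le\ \frac12\ln\big(1+\Delta^2\J\big).
\end{equation}
In particular, $\K\sim\J\Delta^2/2$ as $\Delta\to0$. Moreover, if $P_i=P$, then every UFC policy has
\[
\liminf_{n\to\infty}\frac{\E[T^i_\pi(n)]}{\ln n}\ge\frac2{\ln(1+\Delta^2\J)},
\]
whether or not $P$ has short memory.
\end{theorem}

\begin{proof}
The left inequality is Proposition~\ref{prop:probe}~b). For the right one, take $\mu=0$, and let $Q$ have mean $d$ and covariance $\lambda\Gamma$, where $\lambda=1+d^2\J$. For any probe, the standardized innovation $\zeta_k$ of the $k$-th observation is standard normal given the earlier record. By the Cholesky factorization of $\Gamma_A$,
\[
X_A^\top\Gamma_A^{-1}X_A=\sum_{k\le|A|}\zeta_k^2,\qquad \one^\top\Gamma_A^{-1}X_A=\sum_{k\le|A|}c_k\zeta_k ,
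\]
with bounded predictable coefficients $c_k$. These sums have expectations $\E|A|$ and $0$. Hence
\[
D_e(P,Q)=\frac12\,\E\Big[|A|\ln\lambda+\frac{|A|+d^2J_A}\lambda-|A|\Big]\le\frac12\ln(1+d^2\J)\,\E|A| .
\]
Taking $d=\Delta$ proves \eqref{eq:sandwich}. Both of its outer terms are asymptotic to $\J\Delta^2/2$. For the last claim, use $Q$ in \eqref{eq:info} and let $d\downarrow\Delta$.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $P\in\G$ be stationary with variance $\sigma^2$, and let $\K_\BK=\frac12\ln(1+\Delta^2/\sigma^2)$.
\begin{itemize}
\item[a)] Always $\K\ge\K_\BK$. If the covariance is convex, then $\J=1/\sigma^2$ and $\K=\K_\BK$.
\item[b)] If the autocorrelation is negative at some lag, then $\K>\K_\BK$ for every $\Delta>0$.
\item[c)] If $\Delta^2\ge2\sigma^2(\sigma^2\J-1)$, then probes whose sampling times do not depend on the observations achieve at most $\K_\BK$ in \eqref{eq:K}.
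\end{itemize}
\end{theorem}

\begin{proof}
Scale so that $\mu=0$ and $\sigma=1$. For a), take a single time in \eqref{eq:sandwich}, and use Proposition~\ref{prop:convex} in the convex case.

For b), let the correlation at lag $h$ be $\rho<0$. Consider the probe that observes $X_1$, and then observes $X_{1+h}$ only if $|X_1|>y$. Put $\kappa=\Prob(|X_1|>y)$ and $v=\E[X_1^2\mid|X_1|>y]\ge y^2$. Let $Q$ have mean $d\ge\Delta$. The first observation contributes at least $\K_\BK$ to $D_e$.

Given $X_1=x$, the second observation is $N(\rho x,1-\rho^2)$ under $P$. Under $Q$ it is $N(d+b(x-d),s^2)$ for some $b$ and $s$. On $\{|X_1|>y\}$, the difference of these two means has conditional mean square
\[
d^2(1-b)^2+v(b-\rho)^2\ \ge\ (1-\rho)^2\frac{d^2v}{d^2+v}\ \ge\ (1-\rho)^2\frac{\Delta^2v}{\Delta^2+v}.
\]
Minimizing over $s$, we find
\[
I_e(P,Q)\ge\frac1{1+\kappa}\Big[\K_\BK+\frac\kappa2\ln\Big(1+\frac{1-\rho}{1+\rho}\cdot\frac{\Delta^2v}{\Delta^2+v}\Big)\Big].
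\]
The right side does not depend on $Q$. Since $(1-\rho)/(1+\rho)>1$, it exceeds $\K_\BK$ once $y$ is large.

For c), the single law $N(\Delta\one,\Gamma+\Delta^2\one\one^\top)$ has divergence $\frac12\ln(1+\Delta^2J_a)$ on every fixed set $a$. For $|a|=1$ this equals $\K_\BK$. For $|a|=k\ge2$,
\[
1+\Delta^2J_a\le1+k\Delta^2\J\le1+k\Delta^2(1+\Delta^2/2)\le(1+\Delta^2)^k .
\]
So the divergence is at most $|a|\,\K_\BK$ for every $a$, and this bound is preserved by randomizing $a$.
\end{proof}

\noindent\textbf{Remark 3.} For an AR(1) bandit with coefficient $\rho$, the Markov property gives $\sigma^2J_a=1+\sum(1-\rho^g)/(1+\rho^g)$, summed over the gaps $g$ between successive times of $a$. Hence $\sigma^2\J=\max\{1,(1-\rho)/(1+\rho)\}$. The constant \eqref{eq:bk} is optimal exactly when $\rho\ge0$, however close $\rho$ is to $1$. For $\rho=-0.9$, the optimal regret is smaller by a factor that tends to $19$ as $\Delta\to0$.

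Parts b) and c) show that adaptive probes cannot be left out of \eqref{eq:K}. Against fixed sampling times, the hardest alternative is a good bandit in a temporary slump, represented by the term $\Delta^2\one\one^\top$. Following up an outlier reveals how the noise reverts, and this exposes that alternative.

\medskip
\noindent\textbf{Remark 4.} Two questions remain open. For long memory covariances that are not convex, we know only the lower bound of Theorem~\ref{thm:sandwich}. Also, Theorem~\ref{thm:lower} uses periodic alternatives even when $P_i$ is stationary, so for policies that need only be UFC on stationary laws we again have only Theorem~\ref{thm:sandwich}. In both cases our upper and lower bounds agree when $\J=1/\sigma^2$, and their ratio tends to $1$ as $\Delta\to0$.

\begin{thebibliography}{99}\small
\bibitem{AVW} V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards. \emph{IEEE Trans. Automat. Control} 32, 1987.
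\bibitem{AR} J. Audiffren and L. Ralaivola. Cornering stationary and restless mixing bandits with Remix-UCB. \emph{NeurIPS}, 2015.
\bibitem{Berman} S. M. Berman. Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{BH} J. Bretagnolle and C. Huber. Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.
\bibitem{BK} A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17, 1996.
\bibitem{Chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{CHK} W. Cowan, J. Honda and M. N. Katehakis. Normal bandits of unknown means and variances: asymptotic optimality, finite horizon regret bounds, and a solution to an open problem. arXiv:1504.05823, 2015.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
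\bibitem{FG} L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{GL} T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.} 35, 1997.
\bibitem{GK} S. Gr\"unew\"alder and A. Khaleghi. Approximations of the restless bandit problem. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{HT} J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. \emph{AISTATS}, 2014.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.
\bibitem{Ramdas} A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
\bibitem{TL} C. Tekin and M. Liu. Online learning of rested and restless bandits. \emph{IEEE Trans. Inform. Theory} 58, 2012.
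\bibitem{Wald} A. Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 1949.
\bibitem{ZBC} O. Zadorozhnyi, G. Blanchard and A. Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.
\end{thebibliography}

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
a) Let the seed pick each probe with probability proportional to its weight divided by its value of $\E_P|A|$. Both $D_e$ and $\E_P|A|$ are linear in these probabilities.

b) For $Q=N((\mu+d)\one,\Sigma)$,
\[
2D_e=\ln\det\Sigma_a-\ln\det\Gamma_a+\operatorname{tr}\big(\Sigma_a^{-1}(\Gamma_a+d^2\one\one^\top)\big)-|a| .
\]
This is smallest at $\Sigma_a=\Gamma_a+d^2\one\one^\top$, whose determinant is $(1+d^2J_a)\det\Gamma_a$.

c) Shift $Q$ by $xs$, for $x\in\mathbb R$. The divergence becomes a polynomial $c_0+c_1x+c_2x^2$, with
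\[
c_0=D_e(P,Q),\qquad c_2=\tfrac12\E_P\big[s_A^\top\Sigma_A^{-1}s_A\big]\le\frac1{2\eta}\E_P\sum_{t\in A}s_t^2 .
\]
It is nonnegative for all $x$, so $|c_1|\le2\sqrt{c_0c_2}$. Now take $x=1$.

d) For each of the finitely many nonempty sets $a$, $\ln q_a$ is a quadratic polynomial whose coefficients are continuous in $Q$. Given $\delta'>0$, on a small neighborhood $V$ we therefore have
\[
|\ln(q_A/q^0_A)|\le\delta'(1+|X|^2)\,\one\{A\ne\emptyset\}.
\]
The event $\{A\ne\emptyset\}$ depends only on the seed. It is thus independent of $X$, and its probability is at most $\E_P|A|$. Take $\delta'=\delta/(1+\E_P|X|^2)$.

e) Let $Q=N(u\one,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_k$. On the compact set, $\hat S\succeq c\,\Id$ for some $c>0$. Up to a bounded term, twice the average of $\ln(p/q)$ is at least
\[
\sum_k\Big(\ln\lambda_k+\frac c{\lambda_k}\Big)+\frac{|\bar x-u\one|^2}{\max_k\lambda_k}.
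\]
An upper bound on this expression confines the $\lambda_k$ to a compact subset of $(0,\infty)$, and then bounds $u$. The last claim is the case $(\bar x,\hat S)=(\mu\one,\Gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
We use the covering argument of Wald \cite{Wald}. Given $P$, $\mu^*$ and $K'$, choose $K''>K'$ and a probe $e$ of length $L$ whose infimum in \eqref{eq:K} exceeds $K''$. Let $\bar a=\E_P|A|$, and choose $\theta>0$ with $K''\bar a/(\bar a+\theta L)>K'$. The test applies $e$ to $k$ windows and observes $\lceil\theta k\rceil$ further windows in full. Its weight is $\omega=\lfloor kK''\bar a\rfloor$.

Let $U$ be a compact neighborhood of the mean vector and covariance of $P$, containing only positive definite matrices. By Proposition~\ref{prop:probe}~e), there is a compact $\mathcal C\subset\NL$ with the following property. If $(\bar x,\hat S)\in U$ and $Q\notin\mathcal C$, then the average of $\ln(p/q)$ over the full windows is at least $K''\bar a/\theta$.

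By part d) and compactness, the laws in $\mathcal C$ of mean at least $\mu^*$ are covered by finitely many open sets $V$ such that
\[
\E_PZ_V>K''\bar a,\qquad\text{where } Z_V=\inf_{Q\in V}\ln(p_A/q_A).
\]
By compactness again, for some $c<\mu^*$ these sets also cover the laws in $\mathcal C$ of mean at least $c$. The test rejects if $(\bar x,\hat S)\in U$ and, for each $V$, the sum of $Z_V$ over the $k$ probed windows is at least $\omega$.

Let $Q$ have mean at least $c$. Look at the full windows if $Q\notin\mathcal C$, and at the probed windows otherwise. On rejection, the likelihood ratio $q/p$ of that part of the data is at most $e^{-\omega}$. So rejection has $Q$-probability at most $e^{-\omega}$, as required. Under $P$, the law of large numbers shows that the rejection probability tends to $1$ as $k\to\infty$. The efficiency then tends to $K''\bar a/(\bar a+\theta L)>K'$.

It remains to reduce to countably many tests. For a fixed test, $G$ and $H$ are bounded, so the efficiency is continuous in $P\in\NL$. The triples $(P,\mu^*,K')$ that the test serves therefore form an open subset of $\NL\times\mathbb R^2$. By the Lindel\"of property, for each $L$ countably many of these sets have the same union as all of them. List the corresponding tests, over all $L$, in one sequence.
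\end{proof}

\begin{proposition}\label{prop:convex}
Let $r(h)$, $h\ge0$, be convex with $r(0)>0$ and $r(h)\to0$. Then $\Gamma(s,t)=r(|s-t|)$ is positive definite on every finite set. With $\tau=\sum_{h\in\mathbb Z}r(|h|)\le\infty$,
\[
J_a\le\frac{|a|}{r(0)},\qquad J_{\{1,\ldots,n\}}\le\frac1{r(n)},\qquad\limsup_n\frac{J_{\{1,\ldots,n\}}}n\le\frac1\tau .
\]
\end{proposition}

\begin{proof}
Summation by parts gives P\'olya's representation $r(h)=\sum_{l\ge1}c_l(l-h)_+$, where $c_l=r(l-1)-2r(l)+r(l+1)\ge0$. Now $(l-|s-t|)_+$ counts the intervals $I$ of length $l$ that contain both $s$ and $t$. So, writing $x(I)=\sum_{t\in I}x_t$,
\[
x^\top\Gamma x=\sum_lc_l\sum_{|I|=l}x(I)^2 .
\]
This is positive for every finitely supported $x\ne0$.

Let $x$ be supported on $a\subset\{1,\ldots,n\}$, with $\sum_tx_t=1$. Then $\sum_{|I|=l}x(I)=l$, and at most $\min(l|a|,l+n)$ intervals of length $l$ meet $a$. By the Cauchy--Schwarz inequality,
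\[
\frac1{J_a}=\min_xx^\top\Gamma x\ \ge\ \sum_lc_l\max\Big(\frac l{|a|},\frac{l^2}{l+n}\Big).
\]
The three claims follow, in order, from $\sum_lc_ll=r(0)$, from $l^2/(l+n)\ge(l-n)_+$, and from $\sum_lc_ll^2=\tau$ with monotone convergence.
\end{proof}

\begin{proposition}\label{prop:chk}
Let $N=2$ and let bandit 2 be i.i.d.\ $N(0,1)$. Let bandit 1 be stationary with mean $1$, variance $1$, and a covariance as in Proposition~\ref{prop:convex}. There is an absolute constant $C_0$ such that
\[
R_{\cpi}(n)\ge n^{1-C_0/\tau-o(1)} .
\]
Thus $\cpi$ has polynomial regret for AR(1) noise with coefficient near $1$, and regret $n^{1-o(1)}$ when $\tau=\infty$.
\end{proposition}

\begin{proof}
Let $l=\lceil\ln n\rceil$ be large, and fix the order of the six initial samples. List the three initial outcomes of bandit 1, followed by $X^1_7,\ldots,X^1_{44l}$. Let $E_1$ be the event that the first $k$ terms of this list have $\bar X\ge-21$ for all $k$, and have $\bar X\le-12$ and $S\le2$ for all $k\ge l-3$.

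Suppose the mean of bandit 1 is changed to $-13$ in the first $44l$ rounds. Then $E_1$ has probability at least $1/2$, by the maximal ergodic inequality and the ergodic theorem. This change of law has divergence $D=98J_{\{1,\ldots,44l\}}$. Under the true law, by data processing, $\Prob(E_1)\ge\frac14e^{-2D}$. By Proposition~\ref{prop:convex}, this is at least $n^{-C_0/\tau-o(1)}$.

Index the outcomes of bandit 2 by their order of sampling. Let $E_2$ be the event that the first three lie in $[-24,-23]$ with $S\in[1/(2l),1/l]$, and that all running averages of the later outcomes are at least $-1$. This event is independent of $E_1$, and its probability is at least a constant times $l^{-2}$.

Consider $E_1\cap E_2$. Up to round $l$, the index of bandit 2 is at most $-22$, so bandit 1 is sampled. From then on, for $t\le n$ and as long as its samples come from the list, the index of bandit 1 is at most $-12+2\sqrt{e^3-1}<-3$. With three samples, the index of bandit 2 exceeds $-3$ by round $43l$. So bandit 2 is sampled a fourth time before the list ends.

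Once bandit 2 has $k\ge4$ samples, its index stays above $-3$. For $k\ge35$, its sample mean is at least $-1-69/k>-3$. For $4\le k<35$, it has $S\ge2$, so its index is at least $-24+2\sqrt{l^{1/16}-1}>-3$. Bandit 1 is therefore not sampled again up to round $n$, and $R_{\cpi}(n)\ge(n-44l)\,\Prob(E_1)\,\Prob(E_2)$.
\end{proof}

\end{document}
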